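# Level-Spacing Distributions and the Entanglement Spectrum for General β

Claude

*Autonomous unpublished manuscript*

**Abstract.** When $\beta=2$, the probability that an interval contains $n$ eigenvalues is a sum of products formed from the eigenvalues of an integral operator. The terms of this sum have a meaning for every $\beta$: they are the eigenvalues of the reduced density matrix of the Calogero–Sutherland ground state. For the circular ensemble with any fixed $\beta>0$, and for a half circle, we find the ratios of the largest terms as the number $N$ of particles tends to infinity. In units of $\pi^2/\log N$, and up to a common shift, their negative logarithms converge to the numbers $\beta q^2/4+m$. Here $q=n-N/2$, and each integer $m\ge0$ occurs as many times as it has partitions. This is the spectrum predicted by boundary conformal field theory.

## I. Introduction

In a unitary ensemble the probability that an interval contains exactly $n$ eigenvalues is

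$$E(n)=\sum_{|I|=n}\ \prod_{i\in I}\lambda_i\prod_{i\notin I}(1-\lambda_i),\tag{1}$$

where the $\lambda_i$ are the eigenvalues of the correlation kernel on the interval. Tracy and Widom [1] found the dominant term of this sum for the Airy kernel, with $n$ fixed and the interval large, by means of a commuting differential operator. For other $\beta$ there is no such kernel. The individual terms of (1) nevertheless survive, and they are the subject of this paper.

The circular ensemble has density $\psi^2$, where

$$\psi=\mathrm{const}\prod_{j<k}|e^{i\theta_j}-e^{i\theta_k}|^{\beta/2}$$

is the ground state of the Calogero–Sutherland gas [2]. Divide the circle into halves $A$ and $B$. Restrict $\psi$ to configurations $(x,y)$, where $x$ is an ordered $n$-tuple in $A$ and $y$ is an ordered $(N-n)$-tuple in $B$. It is then the kernel of an integral operator $T_n$. If $\lambda_0(n)\ge\lambda_1(n)\ge\cdots$ are the eigenvalues of $T_nT_n^*$, then

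$$E(n)=\sum_j\lambda_j(n),$$

and for $\beta=2$ this is (1), term by term. The $\lambda_j(n)$ are the eigenvalues of the reduced density matrix of $A$. Their negative logarithms form its *entanglement spectrum* [3].

Let $m_0,m_1,m_2,\ldots$ be the sequence $0,1,2,2,3,3,3,4,\ldots$, in which $m$ occurs as many times as it has partitions. Put $n_0=\lfloor N/2\rfloor$ and $q_0=n_0-N/2$.

**Theorem.** *Fix $\beta>0$. If $N\to\infty$ with $j$ and $q=n-N/2$ bounded, then*

$$\log\frac{\lambda_0(n_0)}{\lambda_j(n)}=\frac{\pi^2}{\log N}\left[\frac\beta4\,(q^2-q_0^2)+m_j+o(1)\right].\tag{2}$$

*Moreover $\lambda_0(n)$ is log-concave in $n$. Consequently (2) accounts for every $\lambda_j(n)$ whose ratio to the largest is $1-O(1/\log N)$.*

The bracket is the spectrum of a compactified free boson on an interval, with Luttinger parameter $2/\beta$. Läuchli [4] observed numerically that the entanglement spectrum of a critical system is that of a boundary conformal field theory, and field-theoretic derivations were given in [5, 6]. For $\beta=2$, formula (2) amounts to Slepian's asymptotics for the discrete prolate eigenvalues [7]; see also [8]. We know of no earlier proof for an interacting gapless gas. (The entropy and the smoothed density of levels, studied in [9, 10], do not resolve individual levels. Entanglement between groups of particles in the Calogero–Sutherland gas, as opposed to regions, is treated in [11].) We do not determine the size of $\lambda_0(n_0)$ itself, and we do not treat other arcs or the soft edge.

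In place of a commuting operator we use a Markov chain whose relaxation rates are the quantities in (2). Its slow variables are the Fourier modes of the counting function in a logarithmic coordinate. Sections II and III give the basic estimates. Section IV shows that the end-points of $A$ pin the counting function. In Sections V and VI we prove that the modes become Ornstein–Uhlenbeck processes and that there are no other slow variables. Section VII compares different $n$.

We use the following standard facts, with $\partial_w$ denoting a directional derivative.

* **(a)** Marginals of log-concave functions are log-concave. If a probability density is $e^{-W}$ times a log-concave function, $W$ is convex, and $|\partial_wf|^2\le a(x)\,\partial_w^2W$ for all $w$, then $\operatorname{Var}f\le Ea$ [12].
* **(b)** Suppose in addition that $\partial_w^2W\ge H(w)$ for a fixed quadratic form $H\ge0$, and that $|\partial_wf|^2\le a(x)H(w)$. Then $\operatorname{Ent}f^2\le2Ea$, and $Ee^{f-Ef}\le e^{\sup a/2}$. Multiplying the density by a function between $1/C$ and $C$ changes the constants in the variance and entropy inequalities by a bounded factor [13].
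* **(c)** If nonnegative functions satisfy $f_1(x)f_2(y)\le f_3(x\vee y)f_4(x\wedge y)$, then $\int f_1\int f_2\le\int f_3\int f_4$. A density which satisfies this hypothesis with all $f_i$ equal to it is called MTP$_2$. For such a density, $E(F\mid x_i=t)$ is nondecreasing in $t$ whenever $F$ is nondecreasing [14].

## II. Rigidity

We give the circle circumference $2M$ and take $A=(0,M)$, $B=(M,2M)$. Until Section VII, $2M=N$. Distances are measured on the circle, and $d(x)$ is the distance from $x$ to $\{0,M\}$. We set

$$g=\beta/2,\qquad L=2\log M,\qquad R(t)=\log^4(L+t),$$

$$G(x)=\log\Big|2\sin\frac{\pi x}{2M}\Big|,\qquad \gamma=G',\qquad\kappa=-G''\asymp|x|^{-2}.$$

Note that $\int G=0$. Dropping a factor independent of $n$, we take $\psi=\exp\big(g\sum_{i<j}G(x_i-x_j)\big)$. With $\mu$ the counting measure of all the particles, put

$$h(x)=\mu((0,x])-\frac{Nx}{2M},\qquad S(z)=\int\gamma(x-z)\,d\mu(x).$$

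Throughout, $N$ is large and $n-N/2$ is bounded. Constants $c,C$ do not depend on $N$.

Consider the measures $f(x)\psi(x,y)\tilde f(y)\,dx\,dy/\|T_n\|$, where $f,\tilde f$ are nonnegative unit vectors. Each has mass at most one. Let $P^*(E)$ be the supremum of their values on an event $E$, and $\|F\|_s$ the supremum of the corresponding $L^s$ norms. The operator with kernel $1_E\psi$ has norm $P^*(E)\|T_n\|$. We call $E$ *negligible* if $P^*(E)$ is smaller than every power of $1/L$.

**Lemma 1.** *For $s\ge1$ and real $x,x'$,*

$$\|S(x+i)\|_s\le Cs^2,\qquad \|h(x)-h(x')\|_s\le Cs^2\log(2+|x-x'|).$$

*For fixed $\varepsilon>0$, and uniformly in $a$, the event that $|h(x)-h(a)|>\varepsilon R(|x-a|)$ for some $x$ is negligible.*

(The algebra below is that of the loop equations, used for optimal local laws in [15]. Here we may only use flows which fix the end-points.)

*Proof.* Let $\Phi$ be a diffeomorphism of the circle preserving $A$ and $B$. Apply it to all particles and put $J=\prod\Phi'(x_j)$. The kernel $(\psi\circ\Phi)J^{1/2}$ has the same norm as $\psi$. Along the flow of a vector field $v$ its logarithm changes at the rate

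$$\mathcal Dv=\tfrac12\sum v'(x_j)+g\sum_{i<j}\big(v(x_i)-v(x_j)\big)\gamma(x_i-x_j).$$

Let $1\le\eta=\operatorname{Im}z\le N$. The addition formula for the cotangent gives

$$\Lambda(z):=\mathcal D\gamma(\cdot-z)=-\frac g2(\pi^2+S^2)-\frac{1-g}2S'.$$

We have $|\gamma(x-z)|\le C/\eta$ and $|\gamma'(x-z)|\le\operatorname{Im}\gamma(x-z)/\eta$. Hence $|S'|\le\operatorname{Im}S/\eta$ and $|S|^2\le C(1+|\Lambda|)$.

Put $u(z)=\log\tan(\pi z/2M)$, so that $u'(z)=\gamma(M-z)-\gamma(-z)$. The field

$$v_z(x)=\eta\Big[\gamma(x-z)-\gamma(-z)-u'(z)\sin^2\frac{\pi x}{2M}\Big]$$

is bounded and vanishes at $0$ and $M$. With $\Lambda_0=\mathcal D\sin^2(\pi x/2M)$, which is real,

$$W:=\mathcal Dv_z=\eta\big(\Lambda(z)-\Lambda_0u'(z)\big).$$

If the particles move at bounded speed, differentiation gives

$$|\dot\Lambda_0|\le C,\qquad|\dot W|\le C(1+|S|^2)\le C(1+|W|+|\Lambda_0u'|).$$

Define $e(z)=|W|$ if $|W|\ge|\Lambda_0u'|$, and $e(z)=0$ otherwise. For $r\ge1$, split the event $e(z)>r$ into eight parts, on each of which $\operatorname{Re}(\zeta W)\ge0.9|W|$ for a fixed $\zeta$ of modulus one. Follow the flow of $\operatorname{Re}(\zeta v_z)$ for a small fixed time. During this time $\operatorname{Re}(\zeta W)\ge r/2$, so on the part in question $\psi\le e^{-cr}(\psi\circ\Phi)J^{1/2}$. Therefore

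$$P^*(e(z)>r)\le8e^{-cr},\qquad\|e(z)\|_s\le Cs.$$

Since $|S+i\pi|\ge\pi+\operatorname{Im}S$, the formula for $\Lambda$ gives

$$S-i\pi=-\frac{2\Lambda_0u'}{g(S+i\pi)}+O\Big(\frac{1+e+|\Lambda_0u'|}\eta\Big),\qquad |S|^2\le C(1+e+|\Lambda_0u'|).\tag{3}$$

It remains to bound $\Lambda_0$, and here we use the value of $n$. The harmonic extension $H$ of $h$ satisfies $dH=\pi^{-1}\operatorname{Im}[(S-i\pi)dz]$. For bounded $\eta$ and $|z-x|\le C\eta$,

$$|h(x)-H(z)|\le C\eta(1+|S(z)|).\tag{4}$$

For $z=x+i\eta$ this follows on summing over the particles the estimate

$$\int_0^\eta\operatorname{Re}\gamma(t-is)\,ds-\eta\operatorname{Re}\gamma(t-i\eta)=O\big(\eta\operatorname{Im}\gamma(t-i\eta)\big).$$

For the other $z$, use $|S'|\le|S|/\eta$.

Integrate (3) along the part of the curve $\operatorname{Im}u=\pi/4$ on which $\eta\ge\eta_0$, a large constant. There $du$ is real and $|u'|\asymp1/\eta$, with $\eta\asymp Me^{-|\operatorname{Re}u|}$. Let $\bar e$ be the sum of $1$, the $du$-average of $e$ on this arc, and the values of $e$ at its two ends. Because $h(M)-h(0)=O(1)$, we get from (3) and (4)

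$$|\Lambda_0|\,I\le C|\Lambda_0|/\eta_0+C(\eta_0)L\bar e,\qquad I=\int\frac{du}{|S+i\pi|^2}.$$

Near the middle of the arc $|S|\le C$, so $I\ge c$. For large $\eta_0$ we therefore have $|\Lambda_0|\le CL\bar e/I$.

If $|\Lambda_0|>\sqrt M$, this forces $\bar e\ge L$. Otherwise (3) and Jensen's inequality, used where $\eta\ge\sqrt M$, give $I\ge cL/\bar e$. In both cases $|\Lambda_0|\le C\bar e^{\,2}$. So by (3), $\|S(z)-i\pi\|_s\le Cs^2/\eta$.

Now integrate $dH$ from $x+i$ up to height $1+|x-x'|$, across, and down to $x'+i$, and use (4). This gives the second estimate. The last assertion follows from a union bound over $x\in a+\mathbb Z$, since $h(x)+x$ is nondecreasing. ∎

**Lemma 2.** *Let $E_\delta$ be the event that some particle is within $\delta$ of an end-point. Then $\lim_{\delta\to0}\limsup_{N\to\infty}P^*(E_\delta)=0$.*

*Proof.* It suffices to consider a particle in $(0,\delta)$. Suppose $|S(i)|\le r$, with $r\ge1$. Then at most $Cr$ particles lie within distance $2$ of $0$, and the others satisfy

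$$\sum\gamma(t-x_j)=O(r)\qquad(0\le t\le1).\tag{5}$$

Move our particle to a uniformly chosen point of $(0,1)$. The average change of $\log\psi$ is at least $-Cr$, by (5) and the integrability of the logarithm.

Let $K$ be the kernel $\psi$ restricted to $\{x_1<\delta,\ |S(i)|\le r\}$. Apply Jensen's inequality to this move in $\psi(x,y)\psi(x,y')$, and note that after the move there are at most $Cr$ particles in $(0,1)$. We find that $K^*K(y,y')\le\delta e^{Cr}\,T_n^*T_n(y,y')$ pointwise. Hence

$$P^*(x_1<\delta)\le(\delta e^{Cr})^{1/2}+C/r.\qquad∎$$

## III. The Markov chain

From now until Section VII, $M$ is an integer and $n=M$. Label all the particles $0<x_1<\cdots<x_{2M}<2M$ and put $d_j=d(j-\frac12)$. The *box* is the set

$$|x_j-j+\tfrac12|\le R(d_j)\qquad(1\le j\le2M).$$

On it $|h|\le CR(d)\le CL^4$. By Lemma 1 its complement is negligible, even if $R$ is replaced by $R/4$. We may therefore replace $T_M$ by the operator $T$ whose kernel is $\psi$ restricted to the box. We write $\sigma=\sigma_0\ge\sigma_1\ge\cdots$ for its singular values.

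By the Perron–Frobenius theorem $\sigma$ is simple, with positive singular functions $\varphi,\tilde\varphi$. Let $(z^\tau)_{\tau\in\mathbb Z}$ be the stationary Markov chain in which $z^\tau$ is a configuration in $A$ for even $\tau$ and in $B$ for odd $\tau$, and consecutive configurations have density

$$\varphi(x)\psi(x,y)\tilde\varphi(y)/\sigma.$$

Events under this density have probability at most $2P^*$. The operator $\mathcal Pf=E(f(z^1)\mid z^0)$ has singular values $\sigma_j/\sigma$.

The chain is the limit of *free chains*, whose densities are proportional to $\prod\psi(z^\tau,z^{\tau+1})$ over a long interval of times. We have

$$-\partial_w^2\log\psi=g\sum_{i<j}\kappa(x_i-x_j)(w_i-w_j)^2,\tag{6}$$

and the ordered box is both convex and a lattice. So the free chains are log-concave and MTP$_2$. By (a), $\varphi$ and $\tilde\varphi$ are log-concave. (Rigidity is combined with the Hessian (6) in [16].)

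On each half circle we use the coordinate $u=\log|\tan(\pi x/2M)|$, so that $d\asymp Me^{-|u|}$. Group the labels in $A$ into *blocks* according to the integer part of $u(j-\frac12)$. At each end, merge the outer blocks into one *end block* of size $\asymp L^{1/10}$. The blocks in $B$ are the mirror images.

On the box, particles in equal, adjacent or mirror-image blocks are separated by at most a constant times the block size. Let $w=(w^\tau)$ be a direction in the space of the chain. Let $a_{k\tau}$ and $V_{k\tau}$ be the mean and variance of the entries of $w^\tau$ on the $k$th block. Then the sum of the forms (6) over the chain is at least $c\,\mathcal E(w)$, where

$$\mathcal E(w)=\sum_{k,\tau}\Big[V_{k\tau}+(a_{k\tau}-a_{k+1,\tau})^2+(a_{k\tau}-a_{k,\tau+1})^2\Big].\tag{7}$$

Apart from the terms $V_{k\tau}$, this is the Dirichlet form of a lattice strip of width $\asymp L$.

## IV. The end-points

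A *boundary functional* is a function

$$b=\sum b_j(x_j-j+\tfrac12),\qquad|b_j|\le C/d_j,\qquad b_j=0\ \text{ if }d_j>L^{20}.$$

On the box $|b|\le C\log^5L$. For $|\varepsilon|\le L^{-1/2}$, let $T^\varepsilon$ have kernel $\psi e^{\varepsilon b}$ on the box. Everything in Section III holds for its chain as well.

**Lemma 3.** *In the chain of $T^\varepsilon$, for any finitely supported real sequence $\alpha_\tau$,*

$$\operatorname{Var}\sum_\tau\alpha_\tau\,b(z^\tau,z^{\tau+1})\le L^{1/2}\sum\alpha_\tau^2 .$$

*Proof.* Subtract $x_1$ from each $x_j$ near the first end-point, and $x_M$ from each $x_j$ near the second. This writes $b$ as $b'+c_1x_1+c_2x_M$ with $|c_i|\le C\log L$. Only $O(\log L)$ blocks are involved. By the Cauchy–Schwarz inequality, $|\partial_wb'|^2$ is at most $CL^{1/10}\log^2L$ times the part of (7) belonging to the times $\tau,\tau+1$. So (a) takes care of $b'$.

It is now enough to prove

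$$\sum_{\tau\text{ even}}|\operatorname{Cov}(x_1^0,x_1^\tau)|\le CR(1),\tag{8}$$

since the argument for $x_M$ is the same.

We first show that the density $\rho_0$ of $x_1^0$ at $0$ is bounded below. By Lemmas 1 and 2 we can fix $r$ and $\delta$ so that the following all hold with probability at least $\frac12$:

* $x_2^0\le r$;
* $|S(i)|\le r$ for both pairs $(z^0,z^{\pm1})$;
* $z^{\pm1}$ have no particle within $\delta$ of $0$.

Given all the other variables, $x_1^0$ then has a log-concave density $f$ on $(0,x_2^0)$. By (5), $(\log f)'(0)\le Cr/\delta$. So $f(0)\ge c$, and $\rho_0\ge c/2$.

Next consider a free chain. Translating all its coordinates together multiplies the formula for its density by a constant, and preserves their order. Apply the divergence theorem in this direction to $F=x_1^0-Ex_1^0$. If the coordinate $z_i$ is confined to $[l_i,r_i]$ by the box and the end-points, and has marginal density $p_i$, we get

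$$1=\sum_i\Big[p_i(r_i)E(F\mid z_i=r_i)-p_i(l_i)E(F\mid z_i=l_i)\Big].$$

By (c), each of the two contributions to every summand is nonnegative. Put $\delta_\tau=-E(F\mid x_1^\tau=0)$ and pass to the stationary chain. Then $\rho_0\sum\delta_\tau\le1$.

The function $E(F\mid x_1^\tau)+\delta_\tau$ is nonnegative and nondecreasing, and has mean $\delta_\tau$. Hence

$$0\le\operatorname{Cov}(F,x_1^\tau)\le\delta_\tau\sup x_1^\tau,$$

which gives (8). ∎

**Lemma 4.** *Suppose that $Eb=o(1)$ in the chain of $T$, and that $L(1-\sigma_j/\sigma)$ is bounded. Then the $j$th singular value of $T^{1/L}$ is $\sigma_j+o(\sigma/L)$.*

*Proof.* The first derivative of $\log\|T^\varepsilon\|$ is the mean of $b$. The second is the asymptotic variance per step of its sum along the chain. So by Lemma 3, $\|T^{\pm t/L}\|=\sigma(1+o(1/L))$ for each fixed $t>0$.

Write $b=b_A(x)+b_B(y)$, let $\mathsf b$ be multiplication by $b_A\oplus b_B$, and set

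$$\mathsf T=\sigma^{-1}\begin{pmatrix}0&T\\T^*&0\end{pmatrix},\qquad\mathsf H=L(1-\mathsf T).$$

The norm estimate says that $\mathsf T\le(1+o(1/L))e^{\mp2t\mathsf b/L}$. It follows that $\pm2t\mathsf b\le\mathsf H+o(1)$. Now

$$L\big(1-e^{\mathsf b/L}\mathsf Te^{\mathsf b/L}\big)=e^{\mathsf b/L}\big(\mathsf H-2\mathsf b+o(1)\big)e^{\mathsf b/L},$$

and up to $o(1)$ the middle factor lies between $(1-1/t)\mathsf H$ and $(1+1/t)\mathsf H$. Apply the min-max principle and let $t\to\infty$. ∎

## V. The Gaussian limit

We use changes of variables, in the manner of Johansson [17]. Let $v$ vanish at $0$ and $M$, and suppose that

$$1+v'\ge\tfrac12,\qquad|v^{(i)}|\le C\ell^{-i}\quad(0\le i\le3),$$

where $\ell(x)$ is a 1-Lipschitz function with $1\le\ell\le M$. Let $\Phi=(\mathrm{id}+v)^{-1}$ and $\Delta=\log[(\psi\circ\Phi)J^{1/2}/\psi]$.

Write $d\mu=dx+dh$, and note that $\Phi$ carries $dx$ to $(1+v')dx$. Expanding, and integrating the quadratic term by parts, we find

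$$\Delta=\Delta_0+\int U\,dh+\frac g2\iint\Gamma(x,x')h(x)h(x')\,dx\,dx',\tag{9}$$

where

$$\Delta_0=\frac g2\int(G*v')v'+\frac{1-g}2\int\log\Phi',\qquad U=g\,(G*v')\circ\Phi+\frac{1-g}2\log\Phi',$$

$$\Gamma(x,x')=\Phi'(x)\Phi'(x')\kappa(\Phi x-\Phi x')-\kappa(x-x').$$

By Taylor's formula when $|x-x'|\le\ell(x)/2$, and directly otherwise,

$$|\Gamma(x,x')|\le C\,\frac{\ell(x)^{-1}+\ell(x')^{-1}}{(|x-x'|+\ell(x)+\ell(x'))^2}.\tag{10}$$

Put $Q(v,h)=-\int(G*v')\,dh$. In this section $\ell=d_*:=\max(d,L^{10})$. Then the $i$th derivative of $G*v'$ is $O(Ld_*^{-i})$ for $i=1,2$, and $\int\log\Phi'=O(\int v'^2)$. Since $\int R(d_*)^2d_*^{-2}dx=O(L^{-9})$, on the box (9) becomes

$$\Delta=-\frac g2Q(v,v)-gQ(v,h)+O(L^{-8}).\tag{11}$$

In the coordinate $u$, the measure $\kappa\,dx\,dx'$ is $du\,du'/4\sinh^2\frac{u-u'}2$ for points in the same half. For points in opposite halves, $\sinh$ is replaced by $\cosh$. Since $(G*v')'(x)=\mathrm{p.v.}\int\kappa(x-x')(v(x)-v(x'))dx'$, we get

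$$Q(v,h)=\int h_A(\mathcal Av_A-\mathcal Kv_B)\,du+\int h_B(\mathcal Av_B-\mathcal Kv_A)\,du.\tag{12}$$

Here $\mathcal A$ and $\mathcal K$ are the Fourier multipliers $\pi\omega\coth\pi\omega$ and $\pi\omega/\sinh\pi\omega$. Their kernels decay like $e^{-|u|}$.

Let $L_0=L-20\log L$, so that $d\asymp L^{10}$ at $u=\pm L_0/2$. Let $\chi(u)$ be a smooth cutoff, with bounded derivatives, equal to $1$ for $|u|\le L_0/2$ and to $0$ for $|u|\ge L_0/2+1$. For $k\ge1$ set

$$\omega_k=\pi k/L_0,\qquad v_k=\chi(u)\sin\omega_k(u+L_0/2),\qquad\zeta_k(z^\tau)=\frac1{L_0}\int h^\tau v_k\,du,$$

where $h^\tau$ is the counting function $h$ on the half occupied by $z^\tau$.

Such integrals are nearly linear in the particles. Suppose $r(u)$ and $r'(u)$ are bounded and supported where $d\ge cL^5$. Comparison with the configuration $x_j=j-\frac12$ gives, on the box and on either half,

$$\int hr\,du=-\sum_j\big(r(u)|u'|\big)\big|_{x=j-1/2}\,(x_j-j+\tfrac12)+O(L^{-4}).\tag{13}$$

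Thus $\zeta_k-E\zeta_k=\xi_k+o(1)$, where $\xi_k$ is a centered affine function of the particles.

Call $r$ *localized* if $|r|+|r'|\le C\exp(-\frac12\operatorname{dist}(u,\{\pm L_0/2\}))$. Cutting such an $r$ off at distance $5\log L$ and using (13), we see that $\int hr\,du$ is a boundary functional plus $O(L^{-2})$.

**Lemma 5.** *In the time scale $t=\tau/L$, the $\xi_k(z^\tau)$ converge in finite-dimensional distributions to independent centered Gaussian processes with covariances*

$$\frac{e^{-\pi^2k|t-t'|}}{2\pi^2\beta k}.$$

*Proof.* Fix $k$ and $\tau_0$, and at time $\tau$ use the function $v^\tau=\alpha_\tau v_k$. Here $\alpha_\tau=e^{-\pi\omega_k|\tau-\tau_0|}$ for $|\tau-\tau_0|\le L^2$, and $\alpha_\tau=0$ otherwise.

The sine in $v_k$ vanishes at $\pm L_0/2$ and has derivative $O(1/L)$. So $\mathcal A$ and $\mathcal K$ act on $v_k$ by their symbols at $\omega_k$, up to $1/L$ times a localized function. Apart from exponentially small errors at the truncation,

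$$2\alpha_\tau\,\pi\omega_k\coth\pi\omega_k-(\alpha_{\tau-1}+\alpha_{\tau+1})\frac{\pi\omega_k}{\sinh\pi\omega_k}=2\pi\omega_k\,\delta_{\tau\tau_0}.$$

Summing (12) over consecutive pairs of times gives

$$Z:=\sum Q(v,h)=2\pi^2k\,\zeta_k(z^{\tau_0})+\mathcal B+o(1).$$

Here $\mathcal B$ is a combination of a bounded number of boundary functionals, taken at the times $\tau$ with coefficients $O(L^{-1}e^{-\pi\omega_k|\tau-\tau_0|})$. By Lemma 3, $\operatorname{Var}\mathcal B=O(L^{-1/2})$. If $\hat v$ corresponds to $(k',\tau_0')$, the same computation gives

$$\sum Q(v,\hat v)=\pi^2k\,\delta_{kk'}\,e^{-\pi\omega_k|\tau_0-\tau_0'|}+o(1).\tag{14}$$

Let $\mathcal G$ be the event that at all the $O(L^2)$ times involved the configuration lies in the box with $R/2$ in place of $R$. Change variables using any fixed real linear combination of the $v$'s. Particles move a bounded distance, so the image of $\mathcal G$ lies between the corresponding events for $R/4$ and for $R$. Therefore

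$$E\Big[1_{\mathcal G}\exp\sum\Delta\Big]\to1.$$

By (11), the joint Laplace transform of the $Z$'s on $\mathcal G$ converges to that of a centered Gaussian vector, whose covariance is $1/g$ times the limit of (14). The complement of $\mathcal G$ has probability smaller than every power of $1/L$, and $|Z|\le L^C$. So the $Z$'s converge in law and $EZ\to0$. The lemma follows. ∎

## VI. The spectrum for $n=N/2$

Lemma 5 supplies trial functions for the singular values of $\mathcal P$. We must show that there are no other singular values near $1$.

**Lemma 6.** *Given $C_0$ and $\varepsilon>0$, there is a finite-dimensional space of step functions of finitely many $\xi_k$, independent of $M$, with the following property. For large $M$, every normalized singular function $f(z^0)$ of $\mathcal P$ with singular value $t\ge1-C_0/L$ is within $C\sqrt\varepsilon$ of this space in $L^2$. Here $C$ does not depend on $\varepsilon$.*

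*Proof.* Let $X_\delta$ be the convex set of configurations in $A$ with no particle within $\delta$ of an end-point. We choose $\delta$ last, and then take $M$ large. For a direction $w$ in $A$, put

$$|w|^2=L^{-1}\sum_{\text{blocks}}\operatorname{mean}(w^2)+L^{-1/2}\sum_{\text{end blocks}}\operatorname{mean}(w^2),$$

and let $|\cdot|_*$ be the dual norm.

*The gradient of $f$.* Write $tf=\mathcal P\tilde f$ with $\|\tilde f\|=1$, so that $E\operatorname{Var}(\tilde f\mid x)=1-t^2$. Then

$$t\,\partial_wf=\operatorname{Cov}\Big(\tilde f,\ g\sum_{i,j}w_i\gamma(x_i-y_j)\ \Big|\ x\Big).$$

With $\kappa_{ij}=\kappa(x_i-y_j)$, the Hessian of $-\log\psi$ in $y$ dominates the diagonal matrix with entries $g\sum_i\kappa_{ij}$. So (a) and the Cauchy–Schwarz inequality give

$$t^2|\partial_wf|^2\le\operatorname{Var}(\tilde f\mid x)\ g\sum_iw_i^2\,E\Big(\sum_j\kappa_{ij}\,\Big|\,x\Big).$$

On $X_\delta$ the sum $\sum_j\kappa_{ij}$ is $O(1/d_i)$ outside the end blocks and $O(R(1)/\delta^2)$ inside them. Hence

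$$E\big[|\nabla f|_*^2;X_\delta\big]\le CL(1-t^2)\le C.\tag{15}$$

*Two inequalities for $\mathcal E$.* On a lattice square of side $s$, let $\bar a$ be the mean of a function $a$ along one edge. We use two standard estimates. The sum of $(a-\bar a)^2$ along that edge is at most $Cs$ times the Dirichlet form of the square. Its maximum is at most $C\log s$ times that form.

Write $\xi_k(w)$ for the linear part of $\xi_k$, and $\mathbf 1=(1,\ldots,1)$. Then $|\xi_k(w)|\le C|w|$ and $\xi_k(\mathbf 1)\to-\int_0^1\sin\pi ks\,ds$. Using one square as wide as the strip, we get $|w^0-\bar a\mathbf1|^2\le C\mathcal E(w)$. The functional $\xi_1+\xi_k$ is bounded away from zero at $\mathbf 1$, so

$$|w^0|^2\le C\big(\mathcal E(w)+(\xi_1+\xi_k)(w^0)^2\big).\tag{16}$$

Next divide the row $\tau=0$ into segments of length $\asymp\varepsilon L$, with means $\bar a_l$. This gives

$$|w^0|^2\le C\varepsilon\,\mathcal E(w)+C\sum\bar a_l^2.$$

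Approximate the indicator of each segment, in $L^2(0,1)$, by a sine polynomial. This expresses $\bar a_l$ as a fixed combination of the $\xi_k(w^0)$. The error is an arbitrarily small multiple of $|w^0|$, plus $o(\mathcal E^{1/2})$ from the variances within blocks. So for some $K$ depending on $\varepsilon$,

$$|w^0|^2\le C\varepsilon\,\mathcal E(w)+C_\varepsilon\sum_{k\le K}\xi_k(w^0)^2.\tag{17}$$

*Approximation on cubes.* Partition the space of $(\xi_1,\ldots,\xi_K)$ into equal cubes. Condition the chain on $X_\delta$ and on one cube, with center $\xi^*$, and multiply its density by

$$\exp\Big(-\varepsilon^{-1}C_\varepsilon\sum_{k\le K}(\xi_k-\xi_k^*)^2\Big).$$

We take the cubes so small that this factor lies between $\frac12$ and $1$. By (7) and (17), minus the logarithm of the modified density has Hessian at least $c\varepsilon^{-1}|w^0|^2$. So by (a) and (b), the variance of $f$ for the conditioned chain is at most $C\varepsilon$ times the mean of $|\nabla f|_*^2$.

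Sum over the cubes and use (15). On $X_\delta$, the function $f$ is within $C\sqrt\varepsilon$ of the step function formed from its conditional means.

*Only finitely many cubes matter.* Let $p_l$ be the probability of the slab $X_\delta\cap\{l\le\xi_1+\xi_k<l+1\}$. The sequence $p_l$ is log-concave. By Lemmas 2 and 5, the ratio $p_{l_0+1}/p_{l_0}$ is less than any given $\varrho$ if $l_0$ is large, then $\delta$ is small, and then $M$ is large. By log-concavity the same holds for all $l\ge l_0$.

By (16) and (b), on the union of two consecutive slabs the conditioned measure satisfies $\operatorname{Ent}f^2\le CE|\nabla f|_*^2$. For a set $Y$ of relative measure at most $\varrho$, the entropy inequality gives

$$E[f^2;Y]\log(1/\varrho)\le\operatorname{Ent}f^2+Ef^2.$$

Summing over $l\ge l_0$, we find that the integral of $f^2$ over $X_\delta\cap\{\xi_1+\xi_k\ge l_0+1\}$ is at most $C/\log(1/\varrho)$. The negative tails are treated in the same way. So, with error $\sqrt\varepsilon$, we may keep only a fixed finite set of cubes.

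Finally, since $f\varphi$ is a singular function of $T$, we have $E[f^2;X_\delta^c]\le CP^*(E_\delta)^2$. The cubes we kept have positive limiting probabilities, so our step function is bounded uniformly for small $\delta$. Both functions therefore have norm at most $\sqrt\varepsilon$ on $X_\delta^c$ once $\delta$ is small. ∎

Let $\Pi=(\mathcal P\mathcal P^*)^{\lfloor L/2\rfloor}$. Consider bounded, almost everywhere continuous functions of finitely many $\xi_k$. By Lemma 5 their inner products converge, and the matrix elements of $\Pi$ converge to those of a product of Mehler operators with correlations $e^{-\pi^2k}$. The eigenvalues of this product are $\exp(-\pi^2\sum_kkn_k)$ with integers $n_k\ge0$, that is, the numbers $e^{-\pi^2m_j}$.

By the min-max principle, the $j$th eigenvalue of $\Pi$ has lower limit at least $e^{-\pi^2m_j}$. So Lemma 6 applies to its first $j+1$ eigenfunctions. Their approximations are trial functions for the limiting operator, and give the reverse inequality for the upper limit. We have proved

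$$\sigma_j=\sigma\exp\Big(-\frac{\pi^2m_j+o(1)}L\Big).\tag{18}$$

## VII. Asymptotics for general $n$

We obtain the other operators $T_n$ by inserting particles into $T$. (The idea goes back to the insertion method for the chemical potential [18].) The cost of an insertion is not computed. It is the same in $A$ as in $B$, and so it cancels from (2).

Choose a bounded integer $\nu$ with the parity of $N$, so that $\nu\ge2|q|$ for all the $q$ under consideration, including $q_0$. Put $M=(N-\nu)/2$. We work on the circle of circumference $2M$, and $T$ is as before. Lemma 1 applies to $T_n$ after a rescaling.

Take intervals $I_1,\ldots,I_\nu$ in $(M/4,3M/4)$, of equal length $|I|\asymp M$ and at distances $\asymp M$ from one another. Let $I_r'=I_r$ for $r\le\nu/2+q$, and otherwise let $I_r'$ be the mirror image of $I_r$ in $B$. We insert a particle $t_r$ in each $I_r'$.

### The change of variables

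Let $V$ be the function on the circle which, on both halves, vanishes at $u=-\infty$ and has $dV/du=\chi/\int\chi$. So $V(0)=0$ and $V(M)=1$.

The multiplier $\mathcal A-\mathcal K$ has symbol $\pi\omega\tanh(\pi\omega/2)=\pi^2\omega^2/2+O(\omega^4)$. It annihilates affine functions, so $L(\mathcal A-\mathcal K)V$ is localized. By (12),

$$Q(V,V)=\frac{\pi^2+o(1)}L,\qquad-gqQ(V,h)=\frac{b+o(1)}L,\tag{19}$$

where $b$ is a boundary functional. The reflection exchanging $A$ and $B$ reverses the sign of $Q(V,h)$. Hence $Eb=o(1)$.

Fix a smooth, even, compactly supported probability density $\rho\le\frac14$, and define $v$ by

$$v(0)=0,\qquad v'=\frac\nu{2M}+qV'-\sum_r\rho(\cdot-t_r).$$

Then $v(M)=v(2M)=0$, and on each half $v$ depends only on the $t_r$ in that half. Apply $\Phi=(\mathrm{id}+v)^{-1}$ to a configuration with $M$ particles in each half, and adjoin the $t_r$. This is a bijection onto the configurations for $T_n$ with one marked particle in each $I_r'$. It acts separately on the two halves, its Jacobian is $J$, and the new counting function is $h\circ\Phi^{-1}+O(1)$.

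Let $e^\Delta$ be the new kernel times $J^{1/2}$, divided by the old kernel. Formula (9) still holds if, in the terms containing $G$, we replace $v'$ by

$$qV'+\sum_r\big(\delta_{t_r}-\rho(\cdot-t_r)\big)$$

and omit the self-interactions of the atoms. The bound (10) holds with $\ell=\min(d_*,1+\operatorname{dist}(x,\{t_r\}))$.

Put $a_r=\Phi^{-1}(t_r)$ and $L_1=L^{20}$. For $|s|\le3L_1$ we have $\Phi(a_r+s)=t_r+\Phi_0(s)+O(L_1/M)$ in $C^3$, where $\Phi_0$ is the inverse of $s\mapsto s-\int_0^s\rho$. On the line, define

$$U_0=g\,\big(\log|\cdot|*(\delta_0-\rho)\big)\circ\Phi_0+\frac{1-g}2\log\Phi_0',\qquad\Gamma_0=\partial_s\partial_{s'}\log\frac{\Phi_0(s)-\Phi_0(s')}{s-s'}.$$

Let $\chi_0$ be a smooth even cutoff, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. With $h_a(s)=h(a+s)-\frac12\int_{-1}^1h(a+s')ds'$, set

$$\log D(a)=2\int\chi_0(s/L_1)U_0(s)\,dh_a(s)+g\iint_{[-L_1,L_1]^2}\Gamma_0(s,s')h_a(s)h_a(s')\,ds\,ds'.$$

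This depends only on the positions, relative to $a$, of the particles within $2L_1$ of $a$, and it is invariant under reflection. We claim that on the box

$$\Delta=\nu c_M-\frac{g\pi^2q^2}{2L}+\frac bL+\frac12\sum_r\log D(a_r)+o(1/L),\tag{20}$$

where $c_M$ does not depend on $q$. We take the terms of (9) in turn.

In $\Delta_0$, each measure $\delta_{t_r}-\rho(\cdot-t_r)$ has mass zero and bounded support. Its interactions with the others and with $V'$ are therefore $O(L/M)$. Its self-interaction and its contribution to $\int\log\Phi'$ make up $c_M$. The remainder is $-\frac g2q^2Q(V,V)+O(L^{-8})$.

The part of $\int U\,dh$ coming from $G*V'$ is $-gqQ(V,h)+O(L^{-8})$, as in (11). The rest of $U$ has derivative $O(\ell^{-2})$ away from the $a_r$. Within $2L_1$ of $a_r$ it differs from $U_0(\cdot-a_r)$ by $O(M^{-1/2})$ in $C^1$. Since $U_0(s)=O(s^{-2})$ and $|h|\le CL^4$, it gives the linear terms of $\frac12\sum\log D(a_r)$ with error $O(L^{-8})$.

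In the quadratic term, (10) shows that the region outside the squares $|x-a_r|,|x'-a_r|\le L_1$ contributes $O(L^{-9}+L^8\log L_1/L_1)$. Inside them we may replace $\Gamma$ by $\Gamma_0$. With an error of the same order we may then replace $h$ by $h_{a_r}$, because $\int_{\mathbb R}\Gamma_0(s,s')ds'=0$. Together with (19), this proves (20).

### Truncation

Call $a$ *regular* if $h$ oscillates by at most $CR(L_1)$ within distance $3L_1$ of $a$. Since $\Gamma_0$ is integrable, a regular point has $\log D(a)\le C\log^8L$. If, in addition, no particle is within $1/L$ of $a$, then $\log D(a)\ge-C\log^8L$. Put $F=\min(D,e^{\sqrt L})$.

Give a marked particle $t_r$ the weight $F(a_r)/(|I|D(a_r))$. This does not depend on the other marks. Let $\vartheta_r$ be the sum of these weights over all possible marks in $I_r'$. It is a bounded function of the new configuration on one half.

Apply Lemma 1 to $T_n$, together with Markov's inequality. Outside a negligible event, $I_r'$ contains $|I|+O(L^4)$ particles, and all but a fraction $L^{-2}$ of them correspond to regular points. There $\vartheta_r=1+O(L^{-2})$. So multiplying the kernel of $T_n$ by $\prod\vartheta_r^{1/2}$ changes its singular values by $O(L^{-2})\|T_n\|$.

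The resulting kernel has the same singular values as the kernel on marked configurations multiplied by the square roots of the weights. Indeed, the two differ by an isometry on each side. We may also restrict the old configuration to the box, since otherwise the new one lies in a negligible event.

Now apply (20) and integrate out the $t_r$. (A uniform relative error in a nonnegative kernel gives the same relative error in operator norm.) Up to errors $o(1/L)\|T_n\|$, the singular values of $T_n$ are those of the kernel

$$\exp\Big(\nu c_M-\frac{g\pi^2q^2}{2L}\Big)\,\psi\,e^{b/L}\prod_r\bar F_r^{1/2},\qquad\bar F_r=\frac1{|I|}\int_{I_r'}F(a_r)\,dt_r,\tag{21}$$

on the box.

### The averages are nearly constant

Suppose $I_r'=I_r$; the other case is its mirror image. We have $a_r=t_r+O(1)$ and $da_r/dt_r=1+O(1/M)$. So $\bar F_r$ differs by $O(M^{-1/2})$ from

$$F_r^*=\frac1{|I|}\int_{x_1+I_r}F(a)\,da,$$

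which is a function of the gaps $x_i-x_{i-1}$ in $A$. Let $\theta_r$ be its mean in the chain of $T$. By Lemma 1 and the lower bound on $D$, we have $\theta_r\ge e^{-\sqrt L}$. By reflection symmetry $\theta_r$ is the same in both cases, so it does not depend on $q$.

On the box, $|\partial_j\log D|\le C(L^4+|x_j-a|^{-1})$, and $D\le e^{CL^8}|x_j-a|^\beta$. It follows that

$$\int|\partial_jF|\,da\le L^Ce^{\sqrt L}.$$

The derivative of $F$ with respect to the $i$th gap is $\sum_{j\ge i}\partial_jF$. This vanishes for $a<x_i-3L_1$, and equals $-\partial_aF$ for $a>x_i+3L_1$. In the remaining range only $O(L_1)$ particles contribute. So every gap derivative of $F_r^*$ is $O(e^{2\sqrt L}/M)$.

On the other hand, (6) dominates the form $H(w)=cL^{-8}\sum(w_i-w_{i-1})^2$. Thus $|\partial_wF_r^*|^2\le M^{-0.9}H(w)$. Apply (b) to the sum of $2s(F_r^*-\theta_r)$ over $m$ consecutive even times, take $m$th roots, and let $m\to\infty$. We obtain

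$$\|e^{s(F_r^*-\theta_r)}T\|\le\sigma\exp(Cs^2M^{-0.9}).$$

With $s=\pm M^{1/3}$, this shows that the part of $T$ on which $|F_r^*-\theta_r|>M^{-1/4}$ has norm at most $4\sigma\exp(-M^{1/12})$.

We may therefore replace $\bar F_r$ by $\theta_r$ in (21). By Lemma 4 and (18), the $j$th singular value of $T_n$ is

$$\sigma e^{\nu c_M}\prod_r\theta_r^{1/2}\ \exp\Big(-\frac{\pi^2}L\Big[\frac g2q^2+m_j+o(1)\Big]\Big).$$

The prefactor depends on neither $q$ nor $j$. Squaring, and using $L\sim2\log N$, gives (2).

### Log-concavity

Let $Z_n$ be the integral of $\prod\psi(z^\tau,z^{\tau+1})$ for $T_n$ over a fixed interval of times, with no box. Take one configuration for $n+1$ and one for $n-1$, and write them in cyclic order as

$$(\alpha,x,\alpha',y)\qquad\text{and}\qquad(\eta,\tilde x,\eta',\tilde y).$$

Here $\alpha,\alpha'$ are the extreme particles of the first in $A$. Similarly $\eta<0$ and $\eta'>M$ are the extreme particles of the second in $B$, with $\eta$ translated by $-2M$. The coordinatewise maximum and minimum are

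$$(\alpha,x\vee\tilde x,\eta',y\vee\tilde y)\qquad\text{and}\qquad(\eta,x\wedge\tilde x,\alpha',y\wedge\tilde y),$$

and both have $n$ particles in $A$.

Since $\psi$ is MTP$_2$ on cyclically ordered configurations, we can apply (c) to the whole chain with the extreme particles held fixed. Integrating over these particles then gives $Z_{n+1}Z_{n-1}\le Z_n^2$. Letting the length of the chain tend to infinity, we get

$$\lambda_0(n+1)\lambda_0(n-1)\le\lambda_0(n)^2.$$

By (2), $\lambda_0(n)$ is decreasing in $|q|$ on any bounded range once $N$ is large. By log-concavity it continues to decrease beyond that range. So neither large $|q|$ nor large $j$ contributes an eigenvalue whose ratio to the largest is $1-O(1/\log N)$. This completes the proof of the theorem. ∎
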